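# Sequential Tsallis Entropy Characterizes Online Meta-Learning in Adversarial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that plays $S$ episodes of an adversarial $d$-armed bandit, with $T$ rounds each, and competes with the best arm of every episode. Existing guarantees depend on how often each arm is best. We determine what can be gained from the entire sequence of best arms. For every class of such sequences, the minimax regret equals $\sqrt T$ times the sequential Tsallis entropy of the class, up to universal constants and an additive $\tilde O(Sd/\Delta)$, where $\Delta$ is the per-episode gap. For some classes the additive term is necessary up to logarithmic factors. An efficient instance of our algorithm adapts to unknown Markov structure and to an unknown gap. Even when it ignores the order of the episodes, it improves the known dependence on both the entropy and the gap.

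## 1 Introduction

A learner that faces many related tasks should be able to solve the later ones faster than it could solve them in isolation. In online-within-online meta-learning, each task (episode) is an online learning problem, and the learner competes with the best fixed decision of each. Bandit feedback adds a difficulty: the learner is never told which decision was best, although this is what it would like to carry over to the next episode.

Osadchiy, Levy and Meir [1] studied this problem for adversarial multi-armed bandits (MAB). Let $\psi$ be the empirical distribution of the best arms, and let $H(\psi)=\sum_i\sqrt{\psi_i}-1$. Suppose that each best arm leads by an average gap of $\Delta$. For large $S$ and $T$, their main theorem gives a per-episode regret of order
$$d^{1/4}\sqrt{T\,H(\psi)}+T^{3/7}(d/\Delta)^{4/7}.$$
Khodak et al. [2] improved the first term by tuning the regularizer, and replaced the second by $\tilde O(d/\Delta^2)$. Both bounds are invariant to reordering the episodes. Yet the order is often informative, since today's best action may restrict the candidates for tomorrow.

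We give a guarantee that depends on the whole sequence of best arms, and prove that it is optimal. For any order $m\ge0$, an efficient algorithm attains, for large $S$, a per-episode regret of
$$O\big(\sqrt T\,H_m\big)+\tilde O\big((m+1)\,d/\Delta\big).$$
Here $H_m\le H(\psi)\le\sqrt d$ is the empirical Tsallis entropy of a best arm given the previous $m$ best arms. The algorithm does not need to know $\Delta$, and it tolerates episodes with no gap. More generally, we characterize the minimax regret for every class of best-arm sequences. We also show that any regret bound that is a function of this sequence, achieved by any algorithm, is matched by our method up to a constant factor and an additive $\tilde O(Sd/\Delta)$. Finally, we construct classes for which this additive term cannot be avoided.

As an illustration, let the best arm follow a walk on an unknown directed graph of out-degree $k\ll d$, visiting all arms equally often. Then $\psi$ is uniform, and every bound in terms of $\psi$ is of order at least $S\sqrt{dT}$, which is the regret without meta-learning. For large $S$ and $T$, our regret is $O(S\sqrt{kT})$.

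## 2 Related work

The closest results are those of Osadchiy et al. [1], Balcan et al. [3] and Khodak et al. [2], which build on the full-information framework of [4]. The bounds in [3], and some in [2], involve the entropy of the arms that the algorithm estimates to be best. The bounds in terms of true best arms assume a gap and force every arm to be explored in every round. The strongest has per-episode leading term $\min_\beta\sqrt{H^{(\beta)}(\psi)d^\beta T/\beta}$, where $H^{(\beta)}(\psi)=(\sum_i\psi_i^\beta-1)/(1-\beta)$ [2].

Azizi et al. [5] compete with a subset of arms of known size $k$. Their per-episode leading term is $\tilde O(k^{3/2}\sqrt T)$ with no gap assumption, so for that class and very small $\Delta$ their bound can be better than ours. Meta-learning for adversarial linear contextual bandits is studied in [6]. Markovian task sequences appear in [7], for finitely many stochastic tasks with a generative model. Switching-regret algorithms [8, 9] guarantee $\tilde O(S\sqrt{dT})$ in our setting.

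Several of our tools come from earlier work. The inner algorithm is a variant of INF [10, 11]. Its arm-dependent penalty follows the shifted indices of Lattimore [12], and is analyzed by self-bounding as in [11]. Our first lower bound is a Bayesian version of the construction in [12]. Favoring an arm whose probability has become small, so as to create negative regret, is an idea from corralling [13]. Our rebates are closest to the biases of hedged FTRL [14, 15]. Those works use negative regret to pay for the variance of base learners, whereas we use it to pay for failed best arm identification. Similarly, Zhang [9] lets observed gains pay for a larger learning rate. The concentration step follows [16, 1].

The outer algorithms use methods of universal prediction [17]. The duality between prediction and entropy is classical [18, 19]. Noise shared by all arms, which appears in our second lower bound, was used in [20].

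## 3 Problem formulation

### 3.1 Online-within-online adversarial MAB

An oblivious adversary fixes losses $f_{s,t,i}\in[0,1]$ for episodes $s\in[S]$, rounds $t\in[T]$ and arms $i\in[d]$, where $d\ge2$. In each round the learner plays an arm $y_{s,t}$ and observes only its loss. The symbols $O,\Omega,\Theta$ hide universal constants. A tilde also hides factors polylogarithmic in $d$ and $T$.

**Definition 3.1.** Let $j^*_s\in\arg\min_i\sum_t f_{s,t,i}$ and $j^*=(j_1^*,\dots,j_S^*)$. The total regret and the gap of episode $s$ are
$$\mathrm{Reg}=\sum_{s,t}\big(f_{s,t,y_{s,t}}-f_{s,t,j^*_s}\big),\qquad \Delta_s=\min_{i\ne j_s^*}\frac1T\sum_t\big(f_{s,t,i}-f_{s,t,j_s^*}\big).$$
For $\Delta\in(0,1]$, let $V_\Delta=|\{s:\Delta_s<\Delta\}|$. For a nonempty class $\mathcal F\subseteq[d]^S$, let $R_\Delta(\mathcal F)$ be the minimax expected regret over losses with $j^*\in\mathcal F$ and $V_\Delta=0$.

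The gap assumption of [1, 2] is $V_\Delta=0$. We write $H(p)=\sum_i\sqrt{p_i}-1$, which is one quarter of the $1/2$-Tsallis entropy as scaled in [1].

**Definition 3.2.** The sequential Tsallis entropies of a distribution $P$ on $[d]^S$ and of a class $\mathcal F$ are
$$\mathfrak H(P)=\sum_{s=1}^S\mathbb E_{J\sim P}\,H\big(P(J_s=\cdot\mid J_{<s})\big),\qquad \mathfrak H(\mathcal F)=\sup_{P:\,P(\mathcal F)=1}\mathfrak H(P).$$

**Definition 3.3.** For $j\in[d]^S$, the order-$m$ context of position $s$ is $(j_{s-m},\dots,j_{s-1})$, padded with blanks. Let $n_{c,i}$ count the positions with context $c$ and arm $i$, and let $N_c=\sum_in_{c,i}$. Define
$$H_m(j)=\sum_{c:\,N_c>0}\frac{N_c}S\,H(n_c/N_c),\qquad k_m(j)=|\{(c,i):n_{c,i}>0\}|.$$

Thus $H_0(j^*)=H(\psi)$, and $k_0(j^*)$ is the number of distinct best arms. By concavity, $H_m$ is non-increasing in $m$.

### 3.2 Prediction with revealed best arms

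We reduce the bandit problem to an auxiliary game. In each step a forecaster announces $u\in[0,\infty)^d$, sees an arm $j$, and pays
$$\ell(u,j)=\sum_iu_i+\frac1{u_j}-2=\sum_{i\ne j}u_i+\frac{(1-u_j)^2}{u_j}\in[0,\infty].$$
For a distribution $p$, the loss $\ell(\sqrt p,j)$ is half of the beta-divergence between $\mathrm e_j$ and $p$ used in [1]. Its mean under $j\sim p$ is $2H(p)$. The loss is convex in $u$, and for $\gamma>0$,
$$\ell(u+\gamma\mathbf 1,j)\le\ell(u,j)+d\gamma,\qquad |\ell(u,i)-\ell(u,j)|\le1/\gamma\ \ \text{ if }\min_lu_l\ge\gamma. \tag{1}$$

**Definition 3.4.** A predictor $Q$ maps each string of arms to a distribution on $[d]$. Its loss on $j\in[d]^S$ is $\ell_Q(j)=\sum_s\ell\big(\sqrt{Q(j_{<s})},j_s\big)$.

**Lemma 3.5.** Let $b:\mathcal F\to\mathbb R$ satisfy $\mathbb E_P\,b(J)\ge\mathfrak H(P)$ for every $P$ supported on $\mathcal F$. Then some predictor has $\ell_Q(j)\le2b(j)$ for all $j\in\mathcal F$.

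*Proof sketch.* Maximize $\mathfrak H(P)-\mathbb E_Pb$ by backward induction. The optimality conditions make the losses telescope. See Appendix A.

## 4 Proposed algorithm

Our algorithm, seq-INF, has an inner algorithm and two outer components. Before episode $s$, one outer component selects a threshold $\theta_s$, and the other selects an initialization vector $u_s$. The inner algorithm plays the episode and returns a set $A_s$ of surviving arms and an estimate $\hat j_s$ of the best arm. These are passed to the outer components.

We do not try to make $\hat j_s$ correct with high probability. Instead, we arrange that when the true best arm is discarded, the learner collects enough negative regret to pay for the effect of this mistake on all later episodes.

### 4.1 Inner algorithm

For $L\in\mathbb R^d$, let $\nu(L)$ be the unique $\nu<\min_iL_i$ with $\sum_i(L_i-\nu)^{-2}=1$. Let $x_i(L)=(L_i-\nu(L))^{-2}$.

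> **Algorithm 1: INF with penalties and rebates.**
>
> **Parameters:** $u\in(0,\infty)^d$ and $\theta>0$.
>
> **Initialize.** Let $\eta=1/(4\sqrt T)$ and $o\in\arg\max_iu_i$. Set $\kappa_o=0$, and $\kappa_i=1/(Tu_i)$ for $i\ne o$. Set $L_i=1/u_i$ for all $i$, and $A=[d]$.
>
> **For** $t=1,\dots,T$:
> 1. (Penalty.) Set $L\leftarrow L+\kappa$.
> 2. (Rebates.) While some $i\in A$ has $x_i(L)<\theta^2$, remove $i$ from $A$ and set $L_i\leftarrow L_i-1/(2\theta)$.
> 3. Play $y_t\sim x_t:=x(L)$. Set $L\leftarrow L+\eta\hat f_t$, where $\hat f_{t,i}=f_{t,i}\mathbb I\{y_t=i\}/x_{t,i}$.
>
> **Return** $A$ and any $\hat j\in A$ (any arm if $A=\emptyset$).

Arms outside $A$ can still be played. Each arm receives at most one rebate.

**Lemma 4.1.** For every arm $j$, Algorithm 1 satisfies
$$\frac1{4\sqrt T}\,\mathbb E\sum_{t}(f_{t,y_t}-f_{t,j})\le4\ell(u,j)+2d\theta-\frac{\mathbb P(j\notin A)}{2\theta}.$$

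*Proof sketch.* The penalty cancels the stability term of INF, which is the source of the factor $d^{1/4}$ in [1]. After scaling by $\eta$, a rebate costs at most $2\theta$ and reduces the regret against its recipient by $1/(2\theta)$. See Appendix B.

### 4.2 Best arm identification

The estimate can be wrong in two ways. The best arm may leave $A$, in which case Lemma 4.1 provides compensation. Alternatively, it may survive together with another arm, which is unlikely under a gap. Define
$$\theta_\Delta=\frac{32}\Delta\sqrt{\frac{\log(e+T\Delta^2)}T}.$$

**Lemma 4.2.** Suppose that an episode has best arm $j$ and gap at least $\Delta$, and that $\min_iu_i\ge\theta\ge\theta_\Delta$. Then $\mathbb P(j\in A,\ |A|\ge2)\le d\theta_\Delta^2$.

*Proof sketch.* Two survivors have close estimated losses, and both were sampled with probability at least $\theta^2$ throughout. See Appendix C.

Enforcing probability $\theta^2$ for every arm, as in [1, 2], would cost $dT\theta^2$ per episode. Rebates cost $O(d\sqrt T\theta)$. This is what replaces $d/\Delta^2$ by $d/\Delta$.

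### 4.3 Meta-learning the initialization point

Before episode $s$, the initialization learner receives a floor $\gamma_s$, where $T^{-1/2}\le\gamma_1\le\gamma_2\le\cdots$. It outputs $u_s\in[\gamma_s,\infty)^d$ and later observes $\hat j_s$.

**Definition 4.3.** Let $B:[d]^S\to[0,\infty]$ and $\lambda\ge1$. The learner is $(B,\lambda)$-robust if, for all such floors and all $\hat j,j\in[d]^S$,
$$\sum_s\ell(u_s,\hat j_s)\le B(j)+8Sd\gamma_S+\lambda\sum_s\frac{\mathbb I\{\hat j_s\ne j_s\}}{\gamma_s}.$$

We give two robust learners. The first follows the leader separately in each context.

> **Algorithm 2: order-$m$ counts.**
>
> Let $\hat p_s$ be the empirical distribution of the arms that have followed the current context in $\hat j_{<s}$, or the zero vector if the context is new. Let $\hat k_{s-1}$ be the number of distinct (context, arm) pairs in $\hat j_{<s}$. Output
> $$u_s=\sqrt{\hat p_s}+(\gamma_s+\zeta_s)\mathbf 1,\qquad\zeta_s=\sqrt{(1+\hat k_{s-1})/(Sd)}.$$

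**Lemma 4.4.** Algorithm 2 is $(B,\lambda)$-robust with $B(j)=24SH_m(j)+6\sqrt{Sd\,k_m(j)}$ and $\lambda=105(m+1)$.

*Proof sketch.* On a previously seen pair, following the leader costs a constant times as much as being the leader. Each wrong estimate affects at most $m+1$ positions. See Appendix D.

A general predictor can be misled forever by one wrong symbol. The second learner therefore averages over all possible histories.

> **Algorithm 3: mixture for a predictor $Q$.**
>
> Give the empty string weight $w(\varnothing)=1$. In episode $s$, if $\gamma_s>d^{-1/2}$, output $u_s=\gamma_s\mathbf 1$. Otherwise:
> 1. For $a\in[d]^{s-1}$, let $v_s(a)=\sqrt{Q(a)}+\gamma_s\mathbf 1$. Output $u_s=\sum_aw(a)v_s(a)/\sum_aw(a)$.
> 2. After observing $\hat j_s$, set, for all $a$ and $i$,
> $$w(ai)=w(a)\exp\big(-\tfrac{\gamma_s}3\ell(v_s(a),\hat j_s)\big)\,T^{-\mathbb I\{i\ne\hat j_s\}}.$$

**Lemma 4.5.** Algorithm 3 is $(2\ell_Q,\ 2+6\log T)$-robust.

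*Proof sketch.* Compare the total weight with the weight of the true history at each time, and sum by parts. See Appendix E.

Algorithm 2 is efficient. Algorithm 3 takes exponential time in general. For a finite-state $Q$ it is polynomial in the number of states, because histories that lead to the same state can be merged.

### 4.4 Meta-learning the threshold

Given a $(B,\lambda)$-robust learner, seq-INF sets $\gamma_s=32\lambda\theta_s$. When a lower bound $\Delta$ on the gaps is known, it can use the *fixed schedule* $\theta_s=\theta_\Delta$. Otherwise it counts the ambiguous episodes, $Z_s=|\{r\le s:|A_r|\ge2\}|$, and uses the *adaptive schedule*
$$\theta_s=\max\Big\{T^{-1/2},\ \sqrt{(1+Z_{s-1})/G}\Big\},\qquad G=5000\lambda Sd.$$

### 4.5 Total regret upper bound

Write $U_\Delta=Sd\sqrt{\log(e+T\Delta^2)}/\Delta$ for the cost of identification.

**Theorem 4.6 (Regret upper bound).** Run seq-INF with a $(B,\lambda)$-robust initialization learner.

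(a) If $V_\Delta=0$, the fixed schedule guarantees
$$\mathbb E\,\mathrm{Reg}\le16\sqrt T\,B(j^*)+O(\lambda U_\Delta).$$

(b) For arbitrary losses, the adaptive schedule guarantees, for all $\Delta\in(0,1]$ simultaneously,
$$\mathbb E\,\mathrm{Reg}\le16\sqrt T\,B(j^*)+O\Big(\lambda U_\Delta+\sqrt{\lambda SdT(1+V_\Delta)}\Big).$$

The proof is in Appendix F. No relation between $S$, $T$ and $d$ is required. Substituting Lemma 4.4 gives an explicit bound.

**Corollary 4.7.** With Algorithm 2 and the adaptive schedule, for arbitrary losses and every $\Delta\in(0,1]$,
$$\mathbb E\,\mathrm{Reg}=O\Big(S\sqrt T\,H_m(j^*)+\sqrt{SdT\big(k_m(j^*)+(m+1)(1+V_\Delta)\big)}+(m+1)U_\Delta\Big).$$

**Table 1.** Order of the per-episode regret for large $S$, when all gaps are at least $\Delta$.

| Algorithm | Entropy term | Gap term | Uses order |
|---|---|---|---|
| INF, restarted [10] | $\sqrt{dT}$ | none | no |
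| Meta-INF [1] | $d^{1/4}\sqrt{TH(\psi)}$ | $T^{3/7}(d/\Delta)^{4/7}$ | no |
| Khodak et al. [2] | $\min_\beta\sqrt{H^{(\beta)}(\psi)d^\beta T/\beta}$ | $\tilde O(d/\Delta^2)$ | no |
| Seq-INF, $m=0$ | $\sqrt T\,H(\psi)$ | $\tilde O(d/\Delta)$ | no |
| Seq-INF, order $m$ | $\sqrt T\,H_m(j^*)$ | $\tilde O((m+1)d/\Delta)$ | yes |
| Seq-INF, class $\mathcal F$ (Theorem 5.2) | $\sqrt T\,\mathfrak H(\mathcal F)/S$ | $\tilde O(d/\Delta)$ | yes |

The gain can be polynomial in $d$ even for $m=0$. Suppose that $\sqrt d$ arms have frequency $1/d$ each, and one arm has the remaining mass. Then $H(\psi)\le1$, whereas $H^{(\beta)}(\psi)d^\beta\ge\sqrt d/2$ for every $\beta\in(0,1]$. Our entropy term is at most $\sqrt T$, and those of [1, 2] are $\Omega(d^{1/4}\sqrt T)$.

## 5 Lower bounds

### 5.1 The entropy term

For a given algorithm, let $\rho(j)$ be the supremum of its expected regret over losses with best-arm sequence $j$ and all gaps at least $1/2$.

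**Lemma 5.1.** For every algorithm and every distribution $P$ on $[d]^S$,
$$\mathbb E_P\,\rho(J)\ge\tfrac1{600}\sqrt T\,\mathfrak H(P)-Sd.$$

*Proof sketch.* The first quarter of each episode is a hard instance for the conditional law of the best arm. The rest creates the gap. See Appendix G.

**Theorem 5.2 (Characterization).** Let $\Delta\in(0,1/2]$.

(a) For every nonempty $\mathcal F\subseteq[d]^S$,
$$\tfrac1{600}\sqrt T\,\mathfrak H(\mathcal F)-Sd\ \le\ R_\Delta(\mathcal F)\ \le\ 64\sqrt T\,\mathfrak H(\mathcal F)+O\big(U_\Delta\log(eT)\big).$$

(b) For every algorithm, with $\rho$ as above, there is a predictor with which seq-INF has expected regret $O\big(\rho(j^*)+U_\Delta\log(eT)\big)$ on all losses with $V_\Delta=0$.

*Proof.* The lower bound follows from Lemma 5.1. For the upper bounds, apply Lemma 3.5, Lemma 4.5 and Theorem 4.6(a). In (a), take $b\equiv\mathfrak H(\mathcal F)$. In (b), take $b=600(\rho+Sd)/\sqrt T$ on $[d]^S$, which is admissible by Lemma 5.1. ∎

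We can evaluate the characterization in the setting of [1]. Let $\psi$ be an empirical distribution of $S$ arms with $k\ge2$ nonzero entries. Let $\mathcal T_\psi$ contain the sequences whose empirical distribution is a permutation of $\psi$.

**Corollary 5.3.** Put $M_\psi=S\sqrt T\,H(\psi)+\sqrt{SdkT}$. For $\Delta\in(0,1/2]$,
$$\Omega(M_\psi)-Sd\le R_\Delta(\mathcal T_\psi)\le O(M_\psi+U_\Delta).$$
The upper bound is attained efficiently, without knowledge of $\psi$ or $\Delta$.

The upper bound is Corollary 4.7 with $m=0$. The lower bound is proved in Appendix H.

*Remark 5.4.* The term $\sqrt{SdkT}$ is the price of discovering the best arms. It shows that Corollary 4.10 of [1] needs a restriction on $S$. For $S=k\approx d^{0.9}$, $T\approx d^{1.1}$ and $\Delta=1/2$, the bound printed there is $o(S\sqrt{dT})$, while the minimax regret is $\Omega(S\sqrt{dT})$. Our comparison in Table 1 concerns large $S$.

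### 5.2 The gap term

The next result shows that the additive term in Theorem 5.2 cannot be reduced by more than logarithmic factors.

**Theorem 5.5.** Let $d\ge65$ and $\varepsilon=\max\{\Delta,\sqrt{d/T}\}\le1/64$, and let $S\ge2T\varepsilon^2\log_2^2d$. There is a class $\mathcal F$ with
$$\sqrt T\,\mathfrak H(\mathcal F)\le\frac{S\sqrt d}\varepsilon\le S\sqrt T\qquad\text{and}\qquad R_\Delta(\mathcal F)=\Omega\Big(\frac{Sd}{\varepsilon\log^2d}\Big).$$

*Proof sketch.* The best arms spell out secret keys arranged in a binary tree. Each key specifies the two arms on which the keys of its children are written. The sequence is easy to predict from its past, but a learner that has not found a key must search all arms. See Appendix I.

For $\Delta\le\sqrt{d/T}$, this class has entropy at most one per episode, yet it forces regret $\tilde\Omega(S\sqrt{dT})$. A gap is therefore necessary to exploit general sequential structure.

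**Corollary 5.6.** Under the conditions of Theorem 5.5, for every $h\in[1,\sqrt d]$,
$$\max_{\mathcal F:\ \mathfrak H(\mathcal F)\le Sh}R_\Delta(\mathcal F)=\tilde\Theta\Big(S\min\big\{\sqrt{dT},\ h\sqrt T+d/\Delta\big\}\Big).$$

*Proof.* For the upper bound, use the better of Theorem 5.2(a) and restarted INF. For the lower bound, let $k=\min\{d,\lfloor(h+1)^2\rfloor\}$. The class $[k]^S$ has entropy $S(\sqrt k-1)\in[Sh/2,Sh]$, so it forces regret $\Omega(Sh\sqrt T)-Sd$. Take the larger of this and the bound of Theorem 5.5. The term $-Sd$ is absorbed because $d/\varepsilon=\min\{d/\Delta,\sqrt{dT}\}\ge d$. ∎

## 6 Summary

We showed that meta-learning in adversarial MAB is equivalent to sequential prediction of the best arms, up to universal constants and an identification cost of $\tilde O(d/\Delta)$ per episode. In the worst case over classes, this cost is optimal up to logarithmic factors. The reduction yields efficient algorithms whose regret depends on conditional entropies, and it gives the optimal dependence on the empirical distribution of the best arms. Open problems include closing the logarithmic factors in the gap term and determining that term for each individual class.

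## References

[1] I. Osadchiy, K. Y. Levy, R. Meir. Online meta-learning in adversarial multi-armed bandits. arXiv:2205.15921, 2022.

[2] M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir, Z. S. Wu. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.

[3] M.-F. Balcan, K. Harris, M. Khodak, Z. S. Wu. Meta-learning adversarial bandits. arXiv:2205.14128, 2022.

[4] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[5] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. RLC, 2024; arXiv:2202.13001.

[6] H. Li, J. Xu, Z. Xie. Meta-LinEXP3: Online-within-online learning for adversarial linear contextual bandits. arXiv:2609.09907, 2026.

[7] A. Tirinzoni, R. Poiani, M. Restelli. Sequential transfer in reinforcement learning with a generative model. arXiv:2007.00722, 2020.

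[8] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[9] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

[10] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[11] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

[12] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[13] A. Agarwal, H. Luo, B. Neyshabur, R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[14] D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[15] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[16] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.

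[17] N. Merhav, M. Feder. Universal prediction. IEEE Trans. Inf. Theory, 1998.

[18] P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. Ann. Statist., 2004.

[19] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[20] S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.

## Appendix A. Prediction and entropy (proof of Lemma 3.5)

Set $W(j)=-b(j)$ for $j\in\mathcal F$. For a proper prefix $a$ of a member of $\mathcal F$, call arm $i$ allowed if $ai$ is also a prefix of a member. Define
$$W(a)=\max_p\Big\{H(p)+\sum_ip_iW(ai)\Big\},$$
where $p$ ranges over distributions on the allowed arms. Let $Q(a)=p$ be a maximizer, and define $Q$ arbitrarily on other strings.

The square root has infinite slope at zero, so $p_i>0$ for every allowed $i$. Hence $1/(2\sqrt{p_i})+W(ai)$ has the same value for all allowed $i$. Averaging under $p$ shows that this value is $W(a)+1-\frac12\sum_l\sqrt{p_l}$. Therefore
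$$\ell(\sqrt p,i)=2\big(W(a)-W(ai)\big).$$
Summing along $j\in\mathcal F$ gives $\ell_Q(j)=2W(\varnothing)+2b(j)$. The distribution $P$ generated by $Q$ is supported on $\mathcal F$, and $W(\varnothing)=\mathfrak H(P)-\mathbb E_Pb(J)\le0$. ∎

## Appendix B. Regret of the inner algorithm (proof of Lemma 4.1)

Let $\Phi(L)=\min_x\{\langle x,L\rangle-2\sum_i\sqrt{x_i}\}$, where $x$ ranges over the simplex. For $g>0$ we have $gx_i-2\sqrt{x_i}\ge-1/g$, with equality at $x_i=g^{-2}$. Thus
$$\Phi(L)\ge\nu-\sum_i\frac1{L_i-\nu}\qquad\text{for all }\nu<\min_iL_i. \tag{2}$$
Equality holds at $\nu=\nu(L)$, and the minimizer is $x(L)$. Using $x(L')$ as a candidate in the definition of $\Phi(L)$ gives
$$\Phi(L')-\Phi(L)\ge\langle x(L'),L'-L\rangle. \tag{3}$$

**Steps 1 and 2.** Just before its rebate, arm $i$ has $L_i-\nu(L)>1/\theta$. Rebates only decrease $\nu(L)$. At the end of the loop, this arm therefore has $L_i-\nu(L)>1/(2\theta)$, that is, $x_{t,i}<4\theta^2$. Apply (3) across both steps. They increase $\Phi$ by at least $\langle x_t,\kappa\rangle$, minus $2\theta$ for each arm removed in round $t$.

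**Step 3.** Write $x=x_t$. Suppose that arm $i$ is drawn, so that $L_i$ grows by $a=\eta f_{t,i}/x_i$. Applying (2) with the old $\nu$, the increase of $\Phi$ is at least
$$\frac{ax_i}{1+a\sqrt{x_i}}\ge\eta f_{t,i}-\frac{\eta^2}{\sqrt{x_i}}. \tag{4}$$
If $x_i\ge1/2$, then $a\le1/2$. Since $L_l-\nu\ge1$ for all $l$, we may instead apply (2) with $\nu+a$. The increase is then at least
$$a-\sum_{l\ne i}\frac{ax_l}{1-a\sqrt{x_l}}\ \ge\ ax_i-2a^2\sum_{l\ne i}x_l^{3/2}\ \ge\ \eta f_{t,i}-\frac{\eta^2}{x_i^2}\sum_{l\ne i}\sqrt{x_l}. \tag{5}$$
Use (5) when $i=o$ and $x_o\ge1/2$, and use (4) otherwise. If $x_o<1/2$, note that $\sqrt{x_o}\le\sum_{l\ne o}\sqrt{x_l}$. In either case, the conditional expected increase is at least
$$\eta\langle x_t,f_t\rangle-3\eta^2\sum_{i\ne o}\sqrt{x_{t,i}}.$$

**Summation.** For $i\ne o$,
$$3\eta^2\sqrt{x_{t,i}}-\kappa_ix_{t,i}\le\frac{9\eta^4}{4\kappa_i}\le\frac{u_i}T.$$
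Writing $L^0$ and $L^1$ for the initial and final vectors, we obtain
$$\mathbb E\,\Phi(L^1)-\Phi(L^0)\ge\eta\,\mathbb E\sum_tf_{t,y_t}-\sum_{i\ne o}u_i-2d\theta.$$
By (2) with $\nu=0$, we have $\Phi(L^0)\ge-\sum_iu_i$. Also $\Phi(L^1)\le L^1_j-2$, and
$$\mathbb EL_j^1=\frac1{u_j}+T\kappa_j+\eta\sum_tf_{t,j}-\frac{\mathbb P(j\notin A)}{2\theta}.$$
Combining these,
$$\eta\,\mathbb E\sum_t(f_{t,y_t}-f_{t,j})\le\ell(u,j)+\sum_{i\ne o}u_i+T\kappa_j+2d\theta-\frac{\mathbb P(j\notin A)}{2\theta}.$$
By the choice of $o$, we have $\sum_{i\ne o}u_i\le\sum_{i\ne j}u_i\le\ell(u,j)$. If $j\ne o$, then $\ell(u,j)\ge2u_j+1/u_j-2\ge1/(2u_j)$. Hence $T\kappa_j\le2\ell(u,j)$ for every $j$, and the lemma follows. ∎

## Appendix C. Analysis of the survivors (proof of Lemma 4.2)

If $\theta>1$, then $A=\emptyset$. Assume that $\theta\le1$. Since $\theta\Delta\sqrt T\ge32$, we have $T\Delta\ge32$.

Fix $i\ne j$, and suppose that both arms survive. Neither has received a rebate. When $x_T$ is computed,
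$$L_i-L_j\le L_i-\nu(L)\le1/\theta.$$
The initialization and the penalties contribute at most $2/u_j\le2/\theta$ to $L_j$, and a nonnegative amount to $L_i$. Hence
$$\sum_{t<T}(\hat f_{t,i}-\hat f_{t,j})\le\frac3{\eta\theta}\le\frac{3T\Delta}8,\qquad\text{while}\qquad\sum_{t<T}(f_{t,i}-f_{t,j})\ge T\Delta-1\ge\frac{7T\Delta}8.$$

Let $\xi_t=(f_{t,i}-f_{t,j})-(\hat f_{t,i}-\hat f_{t,j})$ if both arms are in $A$ when $y_t$ is drawn, and let $\xi_t=0$ otherwise. Joint survival implies $\sum_{t<T}\xi_t\ge T\Delta/2$. The $\xi_t$ are martingale differences. Both $\xi_t$ and its conditional second moment are at most $2/\theta^2$.

Take $\mu=\Delta\theta^2/8$. Using $e^y\le1+y+y^2$ for $y\le1$ and Markov's inequality,
$$\mathbb P(i,j\in A)\le\exp\Big(-\frac{\mu T\Delta}2+\frac{2T\mu^2}{\theta^2}\Big)=e^{-T\Delta^2\theta^2/32}\le\frac1{T\Delta^2}\le\theta_\Delta^2.$$
A union bound over $i$ completes the proof. ∎

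## Appendix D. Robustness of the counting learner (proof of Lemma 4.4)

For a count vector $n$ with sum $N$, let $F(n)=\sqrt N\sum_i\sqrt{n_i}-N$. Then $SH_m(j)=\sum_cF(n_c)$. By the AM–GM inequality,
$$2F(n)=\min_u\sum_{i:\,n_i>0}n_i\,\ell(u,i),$$
and for $N>0$ the minimum is attained at $u=\sqrt{n/N}$. It follows that $F$ is nonnegative and coordinatewise non-decreasing. Moreover, for $p'=(n+\mathrm e_i)/(N+1)$,
$$\ell(\sqrt{p'},i)\le2F(n+\mathrm e_i)-2F(n). \tag{6}$$

**Loss on the observed sequence.** Write $\hat k=k_m(\hat j)\ge1$. In each episode we set aside the amount $d(\gamma_s+\zeta_s)$. These amounts total at most $Sd\gamma_S+2\sqrt{Sd\hat k}$.

Suppose that the current pair, with arm $i$, has appeared before. Let $n$ be the counts in its context, let $p=n/N$, and let $p'$ be as above. Since $n_i\ge1$,
$$p_l\le2p_l'\ \ (l\ne i),\qquad1-p_i\le2(1-p_i'),\qquad p_i'\le2p_i.$$
The last two inequalities give $1-\sqrt{p_i}\le2\sqrt2\,(1-\sqrt{p_i'})$. Hence $\ell(\sqrt p,i)\le12\,\ell(\sqrt{p'},i)$. By (1) and (6), these episodes contribute at most $24SH_m(\hat j)$ beyond the amounts set aside.

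A new pair contributes at most $\sqrt d+1/\zeta_s\le2/\zeta_s$, because $1+\hat k_{s-1}\le S$. The total for new pairs is at most $2\sqrt{Sd}\sum_{l\le\hat k}l^{-1/2}\le4\sqrt{Sd\hat k}$. Therefore
$$\sum_s\ell(u_s,\hat j_s)\le24SH_m(\hat j)+6\sqrt{Sd\hat k}+Sd\gamma_S. \tag{7}$$

**Effect of wrong estimates.** Let $j$ and $\hat j$ differ in $M$ positions. Their (context, arm) pairs differ in at most $M'=(m+1)M$ positions, so $\hat k\le k_m(j)+M'$.

For a context $c$, split its counts in $\hat j$ as $n'+n''$, where $n'$ comes from the positions at which the pairs agree. Then $n'\le n_c$, the counts in $j$. Let $N'$ and $N''$ be the respective sums. Subadditivity of the square root and Cauchy–Schwarz give
$$F(n'+n'')\le\sqrt{N'+N''}\Big(\sum_i\sqrt{n'_i}+\sqrt{dN''}\Big)-N'\le F(n')+2\sqrt{d(N'+N'')N''}.$$
Use $F(n')\le F(n_c)$, sum over contexts, and apply Cauchy–Schwarz again. This yields
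$$SH_m(\hat j)\le SH_m(j)+2\sqrt{SdM'}.$$
So (7) is at most $B(j)+54\sqrt{SdM'}+Sd\gamma_S$. Finally,
$$54\sqrt{SdM'}\le7Sd\gamma_S+105M'/\gamma_S,$$
and $1/\gamma_S\le1/\gamma_s$ for all $s$. ∎

## Appendix E. Robustness of the mixture (proof of Lemma 4.5)

The episodes with $\gamma_s>d^{-1/2}$ form a suffix. Each of them costs at most $d\gamma_s+1/\gamma_s\le2d\gamma_s$.

Consider the remaining episodes. In these,
$$0\le\ell(v_s(a),\hat j_s)\le\sqrt d+d\gamma_s+1/\gamma_s\le3/\gamma_s.$$
Let $W_s=\sum_{a\in[d]^s}w(a)$ and $\chi_s=\mathbb I\{\hat j_s\ne j_s\}$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ and the convexity of $\ell$ give
$$\frac{W_s}{W_{s-1}}\le\Big(1+\frac dT\Big)\Big(1-\frac{\gamma_s}6\ell(u_s,\hat j_s)\Big)\le\exp\Big(\frac dT-\frac{\gamma_s}6\ell(u_s,\hat j_s)\Big).$$
Since $W_s\ge w(j_{\le s})$, every initial partial sum of the numbers
$$a_s=\gamma_s\ell(u_s,\hat j_s)-2\gamma_s\ell(v_s(j_{<s}),\hat j_s)-6d/T-6\chi_s\log T$$
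is nonpositive. The weights $1/\gamma_s$ are positive and non-increasing, so summation by parts gives $\sum_sa_s/\gamma_s\le0$. By (1),
$$\ell(v_s(j_{<s}),\hat j_s)\le\ell\big(\sqrt{Q(j_{<s})},j_s\big)+d\gamma_s+\chi_s/\gamma_s.$$
Also $1/(T\gamma_s)\le\gamma_s$. Adding the suffix, we obtain
$$\sum_s\ell(u_s,\hat j_s)\le2\ell_Q(j)+8d\sum_s\gamma_s+(2+6\log T)\sum_s\chi_s/\gamma_s.\qquad∎$$

## Appendix F. Proof of Theorem 4.6

Define
$$b_s=\mathbb I\{j_s^*\notin A_s\},\qquad z_s=\mathbb I\{j_s^*\in A_s,\ |A_s|\ge2\}.$$
Then $\mathbb I\{\hat j_s\ne j_s^*\}\le b_s+z_s$. By (1), robustness, and $\gamma_s=32\lambda\theta_s$,
$$4\sum_s\ell(u_s,j_s^*)\le4B(j^*)+1024\lambda Sd\,\theta_S+\sum_s\frac{b_s+z_s}{4\theta_s}.$$
The parameters $u_s,\theta_s$ are determined by earlier episodes, so Lemmas 4.1 and 4.2 apply conditionally. Summing Lemma 4.1 and using $G=5000\lambda Sd$ gives
$$\mathbb E\,\mathrm{Reg}\le16\sqrt T\,B(j^*)+\sqrt T\,\mathbb E\,\Xi,\qquad\Xi=G\theta_S+\sum_s\frac{z_s-b_s}{\theta_s}. \tag{8}$$
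Note that $\sqrt T\,Sd\,\theta_\Delta=32U_\Delta$.

**Fixed schedule.** Lemma 4.2 gives $\mathbb Ez_s\le d\theta_\Delta^2$. Hence $\mathbb E\,\Xi\le(G+Sd)\theta_\Delta$, which proves (a).

**Adaptive schedule.** Let $Y_s=\sum_{r\le s}z_r$, so that $Y_s\le Z_s\le Y_s+\sum_{r\le s}b_r$. Since $\theta_s\ge\sqrt{(1+Y_{s-1})/G}$, we have $\sum_sz_s/\theta_s\le2\sqrt{GY_S}$.

If $\theta_S>T^{-1/2}$, then $G\theta_S^2=1+Z_{S-1}$, and
$$G\theta_S-\sum_s\frac{b_s}{\theta_s}\le\frac{1+Z_{S-1}-\sum_sb_s}{\theta_S}\le\frac{1+Y_{S-1}}{\theta_S}\le\sqrt{G(1+Y_S)}.$$
Otherwise $G\theta_S=G/\sqrt T$. In both cases,
$$\Xi\le G/\sqrt T+3\sqrt{G(1+Y_S)}.$$

Now fix any $\Delta\in(0,1]$, and split the episodes with $z_s=1$ into three groups.

- At most $V_\Delta$ have gap below $\Delta$.
- At most $G\theta_\Delta^2$ have $\theta_s<\theta_\Delta$. Indeed, if $s$ is the last of them, their number is at most $1+Z_{s-1}\le G\theta_s^2$.
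- By Lemma 4.2, the expected number of the others is at most $Sd\theta_\Delta^2$.

Thus $\mathbb EY_S\le V_\Delta+2G\theta_\Delta^2$. Jensen's inequality and $\theta_\Delta\ge T^{-1/2}$ give
$$\mathbb E\,\Xi=O\big(G\theta_\Delta+\sqrt{G(1+V_\Delta)}\big).$$
Substituting into (8) proves (b). ∎

## Appendix G. Lower bound for a random sequence (proof of Lemma 5.1)

Draw $J\sim P$, and let $\tau=\lfloor T/4\rfloor$. For episode $s$, let $p=P(J_s=\cdot\mid J_{<s})$ and $o\in\arg\max_ip_i$. Define
$$I=\{i\ne o:p_i\tau\ge1\},\qquad\epsilon_i=\frac1{20\sqrt{p_i\tau}}\ \ (i\in I),\qquad\epsilon_i=0\ \ (i\notin I).$$
Toss an independent coin that shows heads with probability $3/5$. In the first $\tau$ rounds, the losses are independent Bernoulli variables with means $1/2+\epsilon_i$. The one exception is that on heads, arm $J_s$ has mean $1/2-\epsilon_{J_s}$. In the remaining rounds, $J_s$ has loss $0$ and every other arm has loss $1$.

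For every realization, $J_s$ is best with gap at least $(T-2\tau)/T\ge1/2$. The regret after round $\tau$ is nonnegative. If $T<4$, the claimed bound is nonpositive and we are done. Otherwise $\tau\ge T/8$.

Condition on $J_{<s}$ and on the earlier episodes. The law of $J_s$ is still $p$. Let $n_i$ be the expected number of pulls of arm $i$ in the first $\tau$ rounds given tails, which does not depend on $J_s$. Let $n_i'$ be the same expectation given heads and $J_s=i$.

The KL divergence between Bernoulli variables with means $1/2\pm\epsilon_i$ is at most $18\epsilon_i^2$. By the chain rule and Pinsker's inequality,
$$n_i'\le n_i+3\tau\epsilon_i\sqrt{n_i}.$$
On tails, the expected regret in the first $\tau$ rounds is $\sum_i\epsilon_i(n_i-p_i\tau)$. On heads with $J_s=i$, it is at least $\epsilon_i(\tau-n_i')$. Since $p_i\le1/2$ on $I$, the expected regret of the episode is at least
$$\begin{aligned}
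\sum_{i\in I}\epsilon_i\Big[\tfrac25(n_i-p_i\tau)+\tfrac35p_i\big(\tau-n_i-3\tau\epsilon_i\sqrt{n_i}\big)\Big]
&\ge\sum_{i\in I}\epsilon_i\Big[\frac{n_i}{10}+\frac{p_i\tau}5-\frac9{100}\sqrt{p_i\tau n_i}\Big]\\
&\ge\sum_{i\in I}\frac{\epsilon_ip_i\tau}{10}=\frac1{200}\sum_{i\in I}\sqrt{p_i\tau}.
\end{aligned}$$
The last sum is at least $\sqrt\tau\sum_{i\ne o}\sqrt{p_i}-d\ge\sqrt\tau H(p)-d$. So the episode contributes at least $\sqrt T H(p)/600-d$. Sum over episodes, and note that the expected total regret given $J$ is at most $\rho(J)$. ∎

## Appendix H. Fixed empirical distribution (proof of Corollary 5.3)

By Theorem 5.2(a), it suffices to show that $\mathfrak H(\mathcal T_\psi)$ is both $\Omega(SH(\psi))$ and $\Omega(\sqrt{Sdk})$. From $H(p)=\sum_i\sqrt{p_i}(1-\sqrt{p_i})$ we get
$$H(p)\ge\tfrac12\sum_i\sqrt{p_i}(1-p_i),\qquad H(p)\ge\tfrac14\sum_{i:\,p_i\le1/2}\sqrt{p_i}. \tag{9}$$

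**First term.** Arrange $S\psi_i$ copies of each arm $i$ in uniformly random order. When $N$ episodes remain, the conditional law $p$ is the composition of a uniform $N$-subset of the copies. Hence
$$\mathbb E\,p_i(1-p_i)=\frac{N-1}N\cdot\frac S{S-1}\,\psi_i(1-\psi_i).$$
For $\psi_i>0$ we have $p_i\le S\psi_i/N$, so $\sqrt{p_i}\ge p_iN/(S\sqrt{\psi_i})$. By (9), $\mathbb EH(p)\ge\frac{N-1}{2S}H(\psi)$. Summing over $N$ gives $\mathfrak H(\mathcal T_\psi)\ge(S-1)H(\psi)/4$, and $S\ge k\ge2$.

**Second term.** By (9), $SH(\psi)\ge(k-1)\sqrt S/4$. This settles the case $k>d/2$.

Suppose that $k\le d/2$, and put $w=\lfloor S/k\rfloor$. Assign the counts $n_1\ge\dots\ge n_k$ of $\psi$ to uniformly random distinct arms $\sigma_1,\dots,\sigma_k$. Start with $\sigma_1$, followed by $k-1$ blocks of length $w$, indexed by $l=2,\dots,k$.

In block $l$, place one copy of $\sigma_l$ at a uniform position. Fill each other position with the first of $\sigma_1,\dots,\sigma_{l-1}$ that still has an unused copy. This is possible because $n_1+\dots+n_{l-1}\ge(l-1)w$. Append all unused copies after the last block.

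Consider a position in block $l$ up to and including that of $\sigma_l$. There are more than $d/2$ unseen arms, and each has conditional probability between $1/(wd)$ and $1/2$. By (9), the position has conditional entropy at least $\frac18\sqrt{d/w}$. Each block has at least $w/2$ such positions in expectation. Thus
$$\mathfrak H(\mathcal T_\psi)\ge(k-1)\sqrt{dw}/16=\Omega(\sqrt{Sdk}).\qquad∎$$

## Appendix I. Necessity of the gap term (proof of Theorem 5.5)

Let $r$ be the largest integer with $2^{r+1}<d$. Set
$$q=2^r,\qquad n=\lfloor T\varepsilon^2/q\rfloor,\qquad K=\lfloor(64\varepsilon)^{-2}\rfloor.$$
Then $r\ge5$, $2q<d\le4q$, $n\ge T\varepsilon^2/d\ge1$, and $1\le K\le T/2$. Call one arm $0$, and label $2q$ other arms by pairs in $\{0,1\}^r\times\{0,1\}$.

**The class.** Take a complete binary tree of depth $r$. Give each node $v$ a *key* $X_v\in\{0,1\}^r$. Let $Y_v\in\{0,1\}^{2r}$ be the concatenation of the keys of its children, or the zero string if $v$ is a leaf.

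A node at depth $l$ owns $2r$ *windows*, each consisting of $n2^{r-l}$ consecutive episodes. A *block* lists all windows in order of increasing depth. Its length is
$$S_0=2r(r+1)nq\le S.$$
One episode in each window is *marked*. In the marked episode of the $b$-th window of $v$, the best arm is $(X_v,Y_{v,b})$. In all other episodes, the best arm is $0$.

The class $\mathcal F$ consists of all concatenations of $\lfloor S/S_0\rfloor$ blocks, with arbitrary keys and marks in each, padded with arm $0$.

**Its entropy.** Fix $P$ supported on $\mathcal F$, and let $p_s$ be the conditional law of $J_s$. We have $H(p_s)\le\sum_{i\ne0}\sqrt{p_{s,i}}$.

Suppose that, given the sequence before a window $W$, at most $c$ nonzero arms can occur in $W$. Exactly one episode of $W$ has a nonzero best arm, so $\mathbb E\sum_{s\in W}\sum_{i\ne0}p_{s,i}=1$. By Cauchy–Schwarz and Jensen's inequality, $W$ contributes at most $\sqrt{c|W|}$ to $\mathfrak H(P)$.

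For the first window of a block, $c=2q$. For every later window, the past determines the key of its owner, so $c=2$. One block therefore contributes at most
$$q\sqrt{2n}+\sum_{l=0}^r2^l\cdot2r\sqrt{2n2^{r-l}}\le12rq\sqrt n\le\frac{S_0}{\sqrt n}.$$
Hence $\sqrt T\,\mathfrak H(\mathcal F)\le S\sqrt{T/n}\le S\sqrt d/\varepsilon$.

**The losses.** Choose all keys and marks independently and uniformly. Let
$$f_{s,t,i}=\tfrac12+\xi_{s,t}+\mu_{s,i}.$$
The noise variables $\xi_{s,t}$ are shared by all arms. They are i.i.d. with density $\varphi(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$. Set $\mu_{s,0}=0$ and $\mu_{s,i}=\varepsilon$ for $i\ne0$, except that the designated arm of a marked episode has $\mu_{s,i}=-\varepsilon$.

For every realization, the losses lie in $[0,1]$, the best-arm sequence lies in $\mathcal F$, and every pull of a non-best arm costs at least $\varepsilon$. In particular, all gaps are at least $\Delta$.

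Fix a block. Condition on the earlier blocks and on the learner's internal randomness. Let $R_W\ge0$ be the regret incurred in window $W$.

**One path of the tree.** Fix a leaf $z$, and let $\mathcal W_z$ be the set of windows owned by $z$ and its ancestors. A *hit* is a pull of the designated arm in the marked episode of a window in $\mathcal W_z$. Give every pull of a nonzero arm in a window $W\in\mathcal W_z$ the weight $1/(q|W|)$, and give all other pulls weight zero. Let $E$ be the event that a $K$-th hit occurs, and that the total weight up to and including it is at most $K/4$.

Consider a second model $\mathbb P_0$, in which the designated arms in $\mathcal W_z$ have offset $+\varepsilon$ instead of $-\varepsilon$. The children of a node off the path to $z$ are also off that path. So under $\mathbb P_0$, the losses, and hence the pulls, are independent of the keys on the path and of the marks in $\mathcal W_z$. Given all the pulls, each one is a hit with probability at most its weight. Among the pulls whose cumulative weight is at most $K/4$, the expected number of hits is therefore at most $K/4$. Markov's inequality gives $\mathbb P_0(E)\le1/4$.

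The learner observes one arm per round. Both models can therefore be generated by reading the observations at successive hits from an i.i.d. list, with all other randomness the same. The event $E$ depends on the list only through its first $K$ entries.

The two laws of an entry are translates of $\varphi$ at distance $2\varepsilon$. The function $g=\sqrt\varphi$ is absolutely continuous on $\mathbb R$, so their squared Hellinger distance is
$$\int\big(g(y+2\varepsilon)-g(y)\big)^2dy\le4\varepsilon^2\int g'(y)^2dy=16\pi^2\varepsilon^2.$$
This quantity is subadditive over products, and its square root bounds the total variation distance. In the true model, therefore,
$$\mathbb P(E)\le\tfrac14+4\pi\varepsilon\sqrt K\le\tfrac12.$$

We claim that outside $E$,
$$\sum_{W\in\mathcal W_z}\frac{R_W}{q|W|}\ge\frac{\varepsilon K}8. \tag{10}$$
There are two cases.

- Fewer than $K$ hits occur. A window $W$ owned by $z$ has length $n$, and its marked episode has at least $T-K\ge T/2$ non-best pulls. Its term in (10) is at least $\varepsilon T/(2qn)\ge1/(2\varepsilon)\ge\varepsilon K/8$.
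- The $K$-th hit occurs at total weight above $K/4$. The first $K$ hits weigh at most $K/q\le K/8$. The other pulls thus weigh at least $K/8$, and each of those with positive weight costs at least $\varepsilon$.

Consequently, the left side of (10) has expectation at least $\varepsilon K/16$.

**Summing over paths.** A window $W$ belongs to $\mathcal W_z$ for exactly $|W|/n$ of the $q$ leaves. Summing over $z$ gives
$$\frac1{qn}\,\mathbb E\sum_WR_W\ge\frac{q\varepsilon K}{16}.$$
There are at least $S/(2S_0)$ blocks, and the regret in the padding is nonnegative. The expected total regret is therefore at least
$$\frac S{2S_0}\cdot\frac{nq^2\varepsilon K}{16}=\frac{Sq\varepsilon K}{64\,r(r+1)}=\Omega\Big(\frac{Sd}{\varepsilon\log^2d}\Big).$$
Every realization of the losses is admissible for $R_\Delta(\mathcal F)$, so the theorem follows. ∎
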